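# Approximation Limits of Sliced Wasserstein Barycenter Regression with Low-Dimensional Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiple multivariate distribution–distribution regression fits a $d$-variate response by a sliced Wasserstein barycenter of push-forwards of $K$ predictors. We bound the accuracy of this fit for order $p=2$, affine regression functions, and predictors of dimension $h<d$. Suppose that all supports lie in a fixed large ball, and that the responses are small symmetric $C^r$ perturbations of a uniform density, with $r$ large. Put $\alpha=(2r+d+1)/(2d-2h)$. The worst-case error is at least $K^{-\alpha-o(1)}$ for predictors comparable to log-concave distributions, and at least $K^{-2\alpha-o(1)}$ for arbitrary predictors. The exponent $\alpha$ is attained for $h=1$. For $h\ge2$ it is attained when $K$ counts subspaces rather than predictors. Without symmetry, an explicit smooth response stays at a positive distance from the fit for any number of univariate predictors. Finally, consider predictors that are univariate or have densities, with unrestricted supports. A response with finite variance and a positive density on $\mathbb R^d$ can then be fitted exactly if and only if it is elliptical.

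*Keywords:* Distribution Regression, Optimal Transport, Metric Entropy, Radon Transform, Elliptical Distributions

## 1 Introduction

We prove lower bounds on the error of *multiple multivariate distribution–distribution regression* (MDDR), introduced by Nguyen, Ni and Mueller (2026). In its parsimonious form, the model maps $K$ distribution-valued predictors into $\mathbb R^d$ by affine functions and fits the response by their sliced Wasserstein barycenter (SWB). Its main use is for predictors of lower dimension than the response. Each push-forward then lies in a proper affine subspace, but the barycenter need not. The authors show that their posterior concentrates on the minimizers of the risk. We ask how small that risk can be.

Our main result concerns order $p=2$, bounded supports, and sufficiently smooth symmetric responses near a uniform distribution. For univariate predictors comparable to log-concave distributions, it gives the exact exponent in $K$ of the best possible error. The lower bound extends to predictors of any dimension $h<d$. With twice the exponent, it also covers arbitrary predictors, including discrete ones. The predictors, maps and weights may all be chosen with knowledge of the response, so a better prior, a better sampler or more data cannot remove this error.

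Two further results describe the extreme cases. A smooth skewed response can be out of reach of any number of univariate predictors. Elliptical responses, in contrast, are fitted exactly by $d$ univariate predictors. They are the only responses with finite variance and a positive density that can be fitted exactly by lower-dimensional predictors which are univariate or have densities.

The SWB goes back to Rabin et al. (2012) and Bonneel et al. (2015). The closest work is that of Díaz Martín and Murphy (2026). They give optimality conditions, building on Bonnotte (2013), and show that barycenters of Gaussians are Gaussian when one marginal is nondegenerate. We use versions of their conditions, and the easy direction of our characterization extends their Gaussian computation. We know of no earlier approximation rate for barycenters of low-dimensional marginals.

The factor $d-h$ has a linear precedent. Sums of $K$ functions, each depending on $h$ linear forms, approximate $r$-smooth functions at the rate $K^{-r/(d-h)}$ (Maiorov, 1999; Geuchen et al., 2024). Those theorems do not apply here, because a barycenter is defined implicitly and depends nonlinearly on its marginals. We use an entropy comparison in the tradition of Vitushkin and of Kolmogorov and Tikhomirov (1959) to find two responses that the barycenter objective cannot distinguish. The main work is to show that the objective still has enough curvature between them.

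Section 2 recalls the model, Section 3 states the results, and Section 4 discusses their limitations. All proofs are in the Supplementary Materials.

For notation, $d\ge2$, $B_R$ is the closed ball of radius $R$, and $\mathbb E_\theta$ is the average over $\theta\in\mathbb S^{d-1}$. If $X\sim G$, then $P_G(\theta,s)$ and $Q_G(\theta,t)$ are the distribution and quantile functions of $\theta^\top X$. Measures of sets, norms and inner products on $\mathbb S^{d-1}\times\mathbb R$ refer to the product of the uniform distribution and Lebesgue measure. Constants $c,C>0$ depend only on the fixed parameters of a statement.

## 2 Background

The sliced Wasserstein distance of order two is $\mathrm{SW}(G,H)=\|Q_G-Q_H\|$. A barycenter of marginals $F_k$ with simplex weights $\pi_k$ is any minimizer of $\sum_k\pi_k\mathrm{SW}^2(\cdot,F_k)$. Expanding the square shows that it is equivalently a minimizer of

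$$J(H)=\tfrac12\|Q_H-\bar Q\|^2,\qquad \bar Q=\sum_k\pi_kQ_{F_k}.\tag{1}$$

We do not assume uniqueness. Except in Section 3.3, we follow the theoretical setting of Nguyen et al. (2026): the marginals belong to the set $\mathcal P(B_R)$ of distributions on $B_R$, and $J$ is minimized over this set. We fix $R\ge d$.

Let $1\le h<d$. A *$(K,h)$-family* is a finite weighted family of marginals, each supported on a translate of one of $K$ linear subspaces of dimension $h$. Let $\mathcal M(K,h)$ be the set of all barycenters of all such families. It contains every MDDR fit with affine regression functions and $K$ predictors of dimension at most $h$.

## 3 Limits of the Fitted Distribution

### 3.1 Approximation Rate

Let $G_0$ be uniform on $B_1$. For an integer $r$ and $0<\eta\le1/2$, let $\mathcal G_r$ consist of the distributions $gG_0$ such that $g$ is even, $g=1$ outside $B_{1/2}$, and $\|g-1\|_{C^r}\le\eta$.

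**Assumption 1** (Regular marginals). *For a fixed $\Lambda\ge1$, each marginal satisfies $\Lambda^{-1}F_k^\circ\le F_k\le\Lambda F_k^\circ$ for some log-concave distribution $F_k^\circ$, possibly of lower dimension.*

This property passes from a predictor to all its affine push-forwards. It holds for densities bounded above and below on a convex body, and it allows multimodality. Let $\mathcal M_\Lambda(K,h)$ be the set of barycenters of $(K,h)$-families satisfying Assumption 1. Define

$$\mathcal E(K,h)=\sup_{G\in\mathcal G_r}\ \inf_{\widetilde G\in\mathcal M(K,h)}\mathrm{SW}(\widetilde G,G),\qquad \alpha=\frac{2r+d+1}{2(d-h)},\tag{2}$$

and define $\mathcal E_\Lambda$ in the same way from $\mathcal M_\Lambda$.

**Theorem 1.** *For every $\tau>0$ there is $c>0$ such that, for all $K\ge1$:*

*(a) if $r\ge d(d+1)$, then $\mathcal E_\Lambda(K,h)\ge cK^{-\alpha-\tau}$;*

*(b) if $r\ge(d+1)(d+2)$, then $\mathcal E(K,h)\ge cK^{-2\alpha-\tau}$.*

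**Theorem 2.** *Let $r\ge d+4$, and let $\eta$ be small enough in terms of $d$ and $r$. For every $\tau>0$ there is $C$ such that $\mathcal E_\Lambda(K,h)\le CK^{-\alpha+\tau}$ for all $K\ge1$. The marginals can be taken log-concave. If $h=1$, at most $K$ marginals are used.*

The proofs are in Supplementary Materials A.2 and A.3. For $r\ge d(d+1)$ and small $\eta$, the two theorems give

$$\mathcal E_\Lambda(K,h)^2=K^{-(2r+d+1)/(d-h)+o(1)}.$$

The squared distance is the loss in the generalized likelihood of MDDR. Thus, for each $K$, some response in $\mathcal G_r$ incurs a loss of at least this order at every parameter value and for all regular predictors.

### 3.2 An Error That More Predictors Cannot Remove

For $h=1$, the symmetry of the responses in Theorem 2 cannot be dropped.

**Theorem 3.** *Let $b$ be a nonzero smooth function with $0\le b\le1$ and compact support in $(0,1/2)$. Put*
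$$G=\big\{1+b(|x|)(x_1^3-3x_1x_2^2)\big\}G_0.$$
*There is $c>0$ such that $\mathrm{SW}(\widetilde G,G)\ge c$ for every $K$ and every $\widetilde G\in\mathcal M(K,1)$.*

The proof is in Supplementary Material A.4 and does not use Assumption 1. By scaling $b$, the response can be made arbitrarily close to $G_0$ in any $C^r$ norm.

### 3.3 Exact Fits

We now take marginals and barycenters in $\mathcal P_2(\mathbb R^d)$, the distributions with finite second moment. A distribution is *elliptical* if it is an affine image of one that is invariant under orthogonal maps.

**Theorem 4.** *Let $G\in\mathcal P_2(\mathbb R^d)$ have an almost everywhere positive density. The following are equivalent.*

*(i) $G$ is a barycenter of finitely many marginals, each of which is supported on a line or has a density on a proper affine subspace.*

*(ii) $G$ is elliptical.*

*(iii) $G$ is the unique barycenter of $d$ marginals supported on lines.*

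The proof is in Supplementary Material A.5. For example, $d$ univariate predictors reproduce any nondegenerate Gaussian. No finite family as in (i) reproduces a mixture of two distinct translates of that Gaussian.

## 4 Conclusion

We quantified how far a barycenter can compensate for low-dimensional predictors. Three gaps remain. For arbitrary predictors, the lower and upper exponents differ by a factor of two. For $h\ge2$, Theorem 2 places several marginals in each subspace, and we have not shown that $K$ predictors alone attain the rate. Finally, the sharp exponent requires $r\ge d(d+1)$.

All four results concern $p=2$ and marginals in affine subspaces. They do not restrict nonlinear regression functions, and they give a reason to use such functions when the predictors are few or univariate.

---

# Supplementary Materials

## A Proofs

### A.1 Preliminaries

Every projection of $G_0$ has density $w(s)\propto(1-s^2)_+^{(d-1)/2}$. Write $P_0$ and $Q_0$ for its distribution and quantile functions. Let $\mathcal D$ consist of the distributions $gG_0$ with $1/2\le g\le3/2$ and $g=1$ outside $B_{3/4}$. For a pair $G,G'$ we write $D=P_{G'}-P_G$ and $\bar G=(G+G')/2$.

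**Distances.** Let $u$ be a compactly supported signed measure of total mass zero, and define $P_u$ by linearity. Plancherel's theorem in $s$ and polar coordinates give

$$\|P_u\|^2=c_d\int|\hat u(\xi)|^2|\xi|^{-d-1}d\xi.\tag{3}$$

For fixed $\theta$, let $\Gamma$ be the region between the graphs of $P_G$ and $P_H$. Then

$$\int(P_G-P_H)^2ds=2\iint_\Gamma|t-P_G(s)|,\qquad\int(Q_G-Q_H)^2dt=2\iint_\Gamma|s-Q_G(t)|.$$

The projected densities of $G\in\mathcal D$ are bounded above, and are bounded below on $[-3/4,3/4]$. Hence, for $G\in\mathcal D$,

$$\begin{aligned}\|P_G-P_H\|&\le C\,\mathrm{SW}(G,H)&&\text{for }H\in\mathcal P(B_R),\\ \mathrm{SW}(G,H)&\le C\|P_G-P_H\|&&\text{for }H\in\mathcal D.\end{aligned}\tag{4}$$

Comparisons of this kind appear in Park and Slepčev (2025).

**Convexity.** The objective $J$ is $2R$-Lipschitz for SW. Extend $\bar Q$ to $t=0,1$ by limits, and let $\Psi_\theta(t)=\int_0^t\bar Q(\theta,\cdot)$. This function is convex, and its second derivative is a measure $\nu_\theta$ of mass at most $2R$. We have

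$$Q_H(t)=R-\int_{-R}^R\mathbf 1\{P_H(s)\ge t\}\,ds,\qquad Q_H(t)^2=R^2-\int_{-R}^R2s\,\mathbf 1\{P_H(s)\ge t\}\,ds.$$

Substituting in (1) gives

$$J(H)=\text{const}+\mathbb E_\theta\int_{-R}^R\{\Psi_\theta(P_H)-sP_H\}\,ds.\tag{5}$$

In particular, if $\nu_\theta\ge m(\theta)\,dt$, then for all $G,G'\in\mathcal P(B_R)$,

$$J(G')-J(G)\ge\mathbb E_\theta\int\{\bar Q(\theta,P_G)-s\}D\,ds+\tfrac12\mathbb E_\theta\Big[m(\theta)\int D^2ds\Big].\tag{6}$$

For arbitrary marginals, (5) gives

$$J(G)+J(G')-2J(\bar G)=\mathbb E_\theta\iint\big(|D|/2-|t-P_{\bar G}|\big)_+\,ds\,\nu_\theta(dt).$$

Let $G,G'\in\mathcal D$ and $s_t=Q_{\bar G}(\theta,t)$. Both $D$ and $P_{\bar G}$ are $C$-Lipschitz in $s$. The integrand is therefore at least $|D(\theta,s_t)|/4$ when $|s-s_t|\le c|D(\theta,s_t)|$. Any barycenter $\widetilde G$ satisfies $J(\widetilde G)\le J(\bar G)$, so

$$\mathbb E_\theta\int D(\theta,s_t)^2\,\nu_\theta(dt)\le C\big\{|J(G')-J(G)|+\mathrm{SW}(G,\widetilde G)\big\}.\tag{7}$$

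**Displacements.** For $G$ with a density, put

$$T_\theta(s)=\bar Q(\theta,P_G(\theta,s)),\qquad V(x)=\mathbb E_\theta\big[\theta\{\theta^\top x-T_\theta(\theta^\top x)\}\big].$$

Let $X\sim G$, and let $v$ be a bounded vector field. Coupling $\theta^\top(X+v(X))$ with $T_\theta(\theta^\top X)$, as in Díaz Martín and Murphy (2026), gives

$$J\big((\mathrm{id}+v)\sharp G\big)\le J(G)+\int v^\top V\,dG+\frac1{2d}\int|v|^2dG.\tag{8}$$

Take $G=G_0$ and $v=-V/(R+1)$. The image stays in $B_2\subset B_R$, so

$$\|V\|_{L^2(G_0)}^2\le C\{J(G_0)-\min J\}.\tag{9}$$

Fix $0<s_0<1$. For $|x|\le s_0$, monotonicity gives $|V(x)-V(0)-x/d|\le\mathbb E_\theta[T_\theta(s_0)-T_\theta(-s_0)]$. The function $x/d$ has positive $L^2(B_{s_0})$ distance from the constants. By (9), there is thus $c(s_0)>0$ such that, for $G=G_0$,

$$J(G_0)-\min J\le c(s_0)\quad\Longrightarrow\quad\mathbb E_\theta[T_\theta(s_0)-T_\theta(-s_0)]\ge c(s_0).\tag{10}$$

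**Smooth responses.** For smooth $G=gG_0\in\mathcal D$, let $Z_G(\theta,s)=Q_0(P_G(\theta,s))$ for $|s|<1$, and let $S_G(\theta,\cdot)$ be its inverse. Both maps equal the identity for $3/4\le|s|<1$, and we extend them by the identity. Then $Q_G(\theta,t)=S_G(\theta,Q_0(t))$.

Locally choose smooth orthogonal matrices $O_\theta$ with $O_\theta e_1=\theta$. The identity

$$P_G-P_0=|B_1|^{-1}\int_{y_1\le s}(g-1)(O_\theta y)\,dy$$

shows that $\|P_G-P_0\|_{C^k}\le C_k\|g-1\|_{C^k}$. Since $\partial_sZ_G\ge c$, the chain rule and implicit differentiation give two facts.

- **(S1)** For $k\ge1$, $\|S_G(\theta,z)-z\|_{C^k}\to0$ as $\|g-1\|_{C^k}\to0$.
- **(S2)** If $M\ge1$ and $\|g-1\|_{C^k}\le C_kM^{k-1}$ for all $k\ge1$, then the derivatives of $Z_G$ and $S_G$ of each order $k\ge1$ are $O_k(M^{k-1})$.

### A.2 Proof of Theorem 1

Let $\mathcal X=\mathbb S^{d-1}\times[-1/4,1/4]$. The first lemma finds two well-separated responses with almost the same objective value.

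**Lemma 1.** *Fix $\tau\in(0,1)$ and $\kappa>0$. For large $M$ there is a finite set $\mathcal F\subset\mathcal G_r$, whose members satisfy $|g-1|\le M^{-r}$, with the following property. Let $K\le M^{d-h-\tau}$. Assign to each $G\in\mathcal F$ the objective $J_G$ of a $(K,h)$-family and a set $\Omega_G\subset\mathcal X$ of measure at least $\kappa$. Then some $G,G'\in\mathcal F$ satisfy*

$$|J_G(G')-J_G(G)|\le CM^{-2r-d-2},\qquad\int_{\Omega_G}D^2\ge cM^{-2r-d-1}.$$

*Proof. Step 1: the responses.* Take a nonzero smooth radial function $b_0$ supported in $B_1$, and put $b=\Delta^db_0$, where $\Delta$ is the Laplacian. The function $\beta(s)=|B_1|^{-1}\int_{x_1\le s}b$ is nonzero and supported in $[-1,1]$. Choose an interval $I$ on which $|\beta|\ge c$, and put $\lambda=|I|/(4\sqrt d)$.

Let $\pm x_1,\dots,\pm x_N$ be the nonzero points of $(\lambda/M)\mathbb Z^d\cap B_{2/5}$. For $\omega\in\{-1,1\}^N$, define $G_\omega=g_\omega G_0$ by

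$$g_\omega=1+\epsilon\sum_j\omega_jb_j,\qquad b_j(x)=b(M(x-x_j))+b(M(x+x_j)),\qquad\epsilon=c_0M^{-r}.$$

The supports have bounded overlap, so $\|g_\omega-1\|_{C^k}\le C_k\epsilon M^k$. For small $c_0$, these distributions lie in $\mathcal G_r$ and satisfy $|g_\omega-1|\le M^{-r}$, and (S2) applies to them. They form $\mathcal F$.

*Step 2: almost all pairs are separated.* We have $P_{G_\omega}-P_0=\epsilon A\omega$, where $Ay=\sum_jy_j\beta_j$ and

$$\beta_j(\theta,s)=M^{-d}\big\{\beta(M(s-\theta^\top x_j))+\beta(M(s+\theta^\top x_j))\big\}.$$

The function $u=\sum_jy_jb_j$ equals $M^{-2d}\Delta^du_0$, where $u_0$ is built in the same way from $b_0$. Both functions have squared $L^2$ norm at most $CM^{-d}|y|^2$. In (3), use $u$ for $|\xi|\ge M$ and $u_0$ for $|\xi|<M$. This gives $\|A\|_{\rm op}^2\le CM^{-2d-1}$.

If $1/M<|s|\le1/4$, at most one term of $\beta_j$ is nonzero. The slab $\{x\in B_{2/5}:M(s-\theta^\top x)\in I\}$ contains at least $cM^{d-1}$ lattice points. Hence $\sum_j\beta_j^2\ge cM^{-d-1}$ at every such $(\theta,s)$.

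Fix $\omega$ and let $\omega'$ be uniform. The function $f(\omega')=\|A(\omega'-\omega)\|_{L^2(\Omega_{G_\omega})}$ is convex and $\|A\|_{\rm op}$-Lipschitz. For large $M$,

$$\mathbb Ef^2\ge\sum_j\int_{\Omega_{G_\omega}}\beta_j^2\ge cM^{-d-1}.$$

By Talagrand (1988), a convex $L$-Lipschitz function of independent signs differs from its median by more than $t$ with probability at most $4e^{-t^2/(16L^2)}$. The median of $f$ is therefore at least $cM^{-(d+1)/2}$, and

$$\mathbb P\big(f^2\le cM^{-d-1}\big)\le4e^{-cM^d}.\tag{11}$$

*Step 3: each subspace sees a function of $h$ variables.* Let $E=O(\mathbb R^h\times\{0\})$ with $O$ orthogonal. Write a uniform direction as $\theta=O(\rho u,\sqrt{1-\rho^2}\,v)$, where $\rho\in[0,1]$, $u\in\mathbb S^{h-1}$ and $v\in\mathbb S^{d-h-1}$ are independent. Put

$$m_{O,G}(u,z)=\mathbb E_{\rho,v}[\rho\,S_G(\theta,z)],\qquad(u,z)\in\mathbb S^{h-1}\times[-1,1].$$

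A marginal $F$ on a translate of $E$ is the law of $y+O(X',0)$ with $y\perp E$ and $|X'|\le R$. If $F'$ is the law of $X'$, then $Q_F(\theta,t)=\theta^\top y+\rho Q_{F'}(u,t)$. Every $G\in\mathcal F$ has mean zero, so

$$\langle Q_G,Q_F\rangle=\mathbb E_u\int_0^1Q_{F'}(u,t)\,m_{O,G}(u,Q_0(t))\,dt.\tag{12}$$

By (S2), $m_{O,G}$ is $C$-Lipschitz in $O$ for the uniform norm, and $\|m_{O,G}\|_{C^k}\le C_kM^k$.

A $C^k$ ball of radius $a$ on this $h$-dimensional domain has a uniform $\zeta$-net of log-cardinality at most $C_k(a/\zeta)^{h/k}$ (Kolmogorov and Tikhomirov, 1959). Take $\zeta=M^{-2r-d-2}$, and fix $k$ so large that this bound is at most $CM^{h+\tau/2}$.

Let $O_1,\dots,O_K$ describe the subspaces assigned to $G$. Label $G$ by the nearest points, in fixed $\zeta$-nets, to $\|Q_G\|^2$, to each $O_i$, and to each $m_{O_i,G}$. The logarithm of the number of labels is at most $CKM^{h+\tau/2}\le CM^{d-\tau/2}$.

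If $G'$ has the same label as $G$, then $\|m_{O_i,G}-m_{O_i,G'}\|_\infty\le C\zeta$ for the matrices $O_i$ assigned to $G$. By (1) and (12), $|J_G(G')-J_G(G)|\le C\zeta$.

Some label has probability at least $\exp(-CM^{d-\tau/2})$. Fix $G_\omega$ with this label. By (11), for large $M$ some $G_{\omega'}$ with the same label has $f(\omega')^2\ge cM^{-d-1}$. Multiplying by $\epsilon^2$ finishes the proof. ∎

The next two lemmas show that such a pair is incompatible with an accurate fit.

**Lemma 2.** *Under Assumption 1, let $\widetilde G$ be a barycenter, and let $G\in\mathcal D$ satisfy $\mathrm{SW}(G,\widetilde G)\le\delta$ with $\delta$ sufficiently small. There is $\Omega\subset\mathcal X$ of measure at least $c$ such that, for every $G'=g'G_0\in\mathcal D$,*

$$\int_\Omega D^2\le C\Big\{|J(G')-J(G)|+\delta^2+\|g'-g\|_\infty\,\delta^{1+1/(2d+1)}\Big\}.$$

*Proof. Step 1: curvature.* A univariate log-concave density $f$ with distribution function $P$ and standard deviation $\sigma$ satisfies $c\min(P,1-P)\le\sigma f\le1$ (Bobkov, 1999; Lovász and Vempala, 2007).

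Let $\sigma_k(\theta)$ be the standard deviation of the projection of $F_k^\circ$, and put $\varsigma=\sum_k\pi_k\sigma_k$. This is a seminorm bounded by $R$ on the sphere. Assumption 1 implies that $\bar Q(\theta,\cdot)$ is locally Lipschitz, with

$$c\,\varsigma(\theta)\le\partial_t\bar Q(\theta,t)\le\frac{C\varsigma(\theta)}{\min(t,1-t)}.\tag{13}$$

Let $a$ maximize $\varsigma$ on the sphere, and let $H$ be the point mass at the weighted mean of the marginals. Then $\|\bar Q-Q_H\|\le\sqrt\Lambda\,\varsigma(a)$. Optimality of $\widetilde G$ gives $\mathrm{SW}(\widetilde G,H)\le2\sqrt\Lambda\,\varsigma(a)$. Since $\mathrm{SW}(G,H)\ge c$ and $\delta$ is small, $\varsigma(a)\ge c$.

A seminorm with spherical maximum at $a$ satisfies $\varsigma(\theta)\ge\varsigma(a)|a^\top\theta|$. Thus $\varsigma\ge c$ on $\Omega=\{(\theta,s)\in\mathcal X:|a^\top\theta|\ge1/2\}$.

*Step 2: the first variation is small.* Let $\varphi_\theta$ be the primitive, vanishing at zero, of $s-\bar Q(\theta,P_{\widetilde G}(\theta,s))$. Put $\Phi(x)=\mathbb E_\theta\varphi_\theta(\theta^\top x)$. Subtract one bounded constant from all $\varphi_\theta$ so that $\int\Phi\,d\widetilde G=0$.

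By (5) and integration by parts, the derivative of $J$ at $\widetilde G$ along the segment towards $H$ is $\int\Phi\,d(H-\widetilde G)$. Taking point masses for $H$ gives $\Phi\ge0$ on $B_R$. Hence $\Phi=0$ $\widetilde G$-almost everywhere.

Choose a smooth $\chi\ge0$ supported in $B_1$ and equal to one on $B_{3/4}$. Let $\tilde\varphi_\theta$ be $\varphi_\theta$ times a fixed smooth cutoff that is supported in $[-2,2]$ and equals one on $[-1,1]$. The measure $\tilde\varphi_\theta''$ has total variation at most $C$, so the Fourier transform of $\tilde\varphi_\theta$ is $O((1+|\lambda|)^{-2})$. Fourier inversion in $s$ and polar coordinates give

$$|\widehat{\chi\Phi}(\xi)|\le C\int|y|^{1-d}(1+|y|)^{-2}|\hat\chi(\xi-y)|\,dy\le C(1+|\xi|)^{-d-1}.$$

Also $|\widehat{\chi\Phi}|\le m:=\int\chi\Phi\,dx$. By Parseval's identity, (3) and (4),

$$cm\le\int\chi\Phi\,d(G-\widetilde G)\le C\delta\Big(\int|\xi|^{d+1}\min\{m,|\xi|^{-d-1}\}^2d\xi\Big)^{1/2}\le C\delta\,m^{1/(2d+2)}.$$

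Therefore $m\le C\delta^{1+1/(2d+1)}$, and

$$\Big|\mathbb E_\theta\int\{\bar Q(\theta,P_{\widetilde G})-s\}D\,ds\Big|=\Big|\int\Phi\,d(G'-G)\Big|\le C\|g'-g\|_\infty\,\delta^{1+1/(2d+1)}.\tag{14}$$

*Step 3: transfer to $G$.* Put $e=P_G-P_{\widetilde G}$, so that $\|e\|\le C\delta$. Where $D\ne0$, we have $P_G\in[2t_0,1-2t_0]$ for a constant $t_0>0$. Use (13) if $|e|\le t_0$, and $|\bar Q|\le R$ otherwise. This gives

$$|\bar Q(\theta,P_G)-\bar Q(\theta,P_{\widetilde G})|\le C\varsigma|e|+Ce^2.$$

Let $n^2=\mathbb E_\theta[\varsigma\int D^2ds]$. By (6), (13), (14) and the Cauchy–Schwarz inequality,

$$cn^2\le|J(G')-J(G)|+C\|g'-g\|_\infty\,\delta^{1+1/(2d+1)}+C\delta n+C\delta^2.$$

Absorb $C\delta n$ by Young's inequality, and use $\varsigma\ge c$ on $\Omega$. ∎

For arbitrary marginals, (13) fails. Near-optimality of $G_0$ supplies a substitute.

**Lemma 3.** *Let $r\ge(d+1)(d+2)$ and let $M$ be large. Let $\widetilde G$ be a barycenter of arbitrary marginals in $\mathcal P(B_R)$. Suppose that $G\in\mathcal D$ satisfies $|g-1|\le M^{-r}$ and $\mathrm{SW}(G,\widetilde G)\le\delta\le M^{-r}$. There is $\Omega\subset\mathcal X$ of measure at least $c$ such that, for every $G'\in\mathcal D$ with $|g'-1|\le M^{-r}$,*

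$$\int_\Omega D^2\le C\big\{|J(G')-J(G)|+\delta+M^{-2r-d-2}\big\}.$$

*Proof.* Define $T_\theta$ and $V$ from $G_0$. By (4), $J(G_0)-\min J\le CM^{-r}$. By (9), $\|V\|^2_{L^2(G_0)}\le CM^{-r}$.

Put $Y(\theta,s)=\theta\{s-T_\theta(s)\}$. This function is almost everywhere invariant under $(\theta,s)\mapsto(-\theta,-s)$, and its variation in $s$ is at most $C$. It is $C$-Lipschitz in $\theta$, because $|Q_F(\theta,t)-Q_F(\theta',t)|\le R|\theta-\theta'|$.

Expand $Y=\sum_nY_n(\theta)U_n(s)$ in the orthonormal polynomials for $w$. These are multiples of the Gegenbauer polynomials $C_n^{d/2}$, and $Y_n$ has the parity of $n$. We use the classical identities (see Petrushev, 1998, for the first)

$$\int U_n(\theta^\top x)U_m(\theta'^\top x)\,dG_0=\delta_{nm}\frac{C_n^{d/2}(\theta^\top\theta')}{\binom{n+d-1}{n}},\qquad\int(1-s^2)U_n'U_m'\,w\,ds=\delta_{nm}\,n(n+d).$$

The function $C_n^{d/2}(\theta^\top\theta')$ is the kernel of the orthogonal projection $\Pi_n$ onto spherical harmonics of degrees $n,n-2,\dots$. Since $V(x)=\mathbb E_\theta Y(\theta,\theta^\top x)$,

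$$\|V\|^2_{L^2(G_0)}=\sum_n\binom{n+d-1}{n}^{-1}\|\Pi_nY_n\|^2.$$

By parity, $Y_n-\Pi_nY_n$ contains only harmonics of degree greater than $n$. Hence

$$\sum_nn^2\|Y_n-\Pi_nY_n\|^2\le\sum_n\|\nabla_\theta Y_n\|^2\le C.$$

Put $\rho=M^{-(d+2)/2}$ and $n_0=\lceil\rho^{-2}\rceil$. The last two displays give

$$\sum_{n\le n_0}n^2\|Y_n\|^2\le C+Cn_0^{d+1}M^{-r}\le C.$$

The partial sum of $Y$ up to $n_0$ therefore has an $s$-derivative of norm at most $C$ on $|s|\le1/2$.

The remainder has norm at most $C\rho$ there. Indeed, $Y(\theta,\cos\phi)$ has bounded variation, so its cosine coefficients are $O(1/n)$. Truncating that series gives a polynomial in $s$ of degree $n_0$ with $L^2(w)$ error $O(n_0^{-1/2})$, and the orthogonal partial sum does at least as well. Consequently

$$W(\theta,s)=\frac{T_\theta(s+\rho)-T_\theta(s-\rho)}{2\rho}\ge0$$

satisfies $\int_{\mathcal X}W^2\le C$. By (10),

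$$\int_{\mathcal X}W\ge\mathbb E_\theta[T_\theta(1/8)-T_\theta(-1/8)]\ge c.$$

The Paley–Zygmund inequality gives a set $\Omega\subset\mathcal X$ of measure at least $c$ on which $W\ge c$.

Finally, $dT_\theta$ is the image of $\nu_\theta$ under $Q_0$. The function $D$ is $CM^{-r}$-Lipschitz in $s$, and $|s_t-Q_0(t)|\le CM^{-r}\le C\rho$. By Fubini's theorem,

$$\int_{\mathcal X}D^2W\le\mathbb E_\theta\int\sup_{|s-Q_0(t)|\le\rho}D(\theta,s)^2\,\nu_\theta(dt)\le2\,\mathbb E_\theta\int D(\theta,s_t)^2\nu_\theta(dt)+CM^{-2r}\rho^2.$$

Now apply (7). ∎

We can now prove the theorem. Fix $\tau\in(0,1)$ and let $M=\max\{M_0,K^{1/(d-h-\tau)}\}$, with $M_0$ large. For a small constant $c_1$, put

$$\delta=c_1M^{-r-(d+1)/2}\ \text{ in case (a)},\qquad\delta=c_1M^{-2r-d-1}\ \text{ in case (b)}.$$

Suppose that every $G\in\mathcal F$ lies within $\delta$ of an admissible barycenter. Assign to $G$ the corresponding objective and the set $\Omega$ from Lemma 2 or Lemma 3.

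In case (a), the condition $r\ge d(d+1)$ gives $\delta^{1/(2d+1)}\le M^{-(d+1)/2}$. In both cases, the pair from Lemma 1 therefore yields

$$cM^{-2r-d-1}\le C(c_1+M^{-1})M^{-2r-d-1}.$$

This is false for small $c_1$ and large $M_0$. The worst-case error is thus at least $\delta$. Since $\tau$ is arbitrary, the theorem follows. ∎

### A.3 Proof of Theorem 2

It suffices to consider large $K$ and small $\tau$.

*Step 1: smoothing.* Choose an even smooth kernel $\varrho$ supported in $B_{1/4}$, with integral one and vanishing moments of orders $1,\dots,r+d$. Then $|1-\hat\varrho(\xi)|\le C|\xi|^{r+(d+1)/2}$.

Given $G=gG_0\in\mathcal G_r$ and $M\ge1$, let $H=g_MG_0$ with $g_M=1+(g-1)*M^d\varrho(M\,\cdot)$. We have $\|g_M-1\|_{C^r}\le C\eta$. For small $\eta$, $H\in\mathcal D$ and (S2) applies. By (3) and (4),

$$\mathrm{SW}(G,H)\le CM^{-r-(d+1)/2}.\tag{15}$$

*Step 2: a continuum of univariate marginals.* Let $\kappa_d=\mathbb E_\theta|\theta_1|\ge1/d$. The cosine transform $f\mapsto\kappa_d^{-1}\mathbb E_a[|a^\top\theta|f(a)]$ fixes constants. It is an isomorphism between the even Sobolev spaces of orders $m$ and $m+(d+2)/2$ on the sphere (Strichartz, 1981). By Sobolev embedding, its inverse is bounded from $C^{k+d+1}$ to $C^k$.

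The map $S_H(\theta,z)$ is even in $\theta$ and odd in $z$. Inverting the transform for each $z$ gives

$$S_H(\theta,z)=\kappa_d^{-1}\mathbb E_a\big[|a^\top\theta|\,q(a,z)\big].\tag{16}$$

Here $q$ is odd in $z$ and equals $z$ for $|z|\ge3/4$. Its derivatives of order $k\ge1$ are $O_k(M^{k+d+1})$. Since $r\ge d+4$, (S1) makes $\|q-z\|_{C^3}$ as small as we wish when $\eta$ is small.

Let $\xi$ have density $w$. Since $(\log w)''\le-(d-1)$, for small $\eta$ the map $q(a,\cdot)$ is increasing and $q(a,\xi)$ is log-concave. Let $F_a$ be the law of $\kappa_d^{-1}q(a,\xi)\,a$. It is supported on a line and in $B_R$, and

$$Q_{F_a}(\theta,t)=\kappa_d^{-1}|a^\top\theta|\,q(a,Q_0(t)).$$

*Step 3: cubature.* Cover the sphere by the $2d$ charts $y\mapsto(\pm1,y)/\sqrt{1+|y|^2}$, with $\pm1$ placed in each coordinate in turn. Take a smooth partition of unity, and replace each integral by its Riemann sum over $L^{-1}\mathbb Z^{d-1}$. Normalize the weights. By Poisson summation, we obtain nodes $a_j$ and simplex weights $\pi_j$ such that, for large $L$,

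$$\Big|\sum_j\pi_jf(a_j)-\mathbb E_af\Big|\le C_kL^{-k}\|f\|_{C^k}\qquad(k\ge d).\tag{17}$$

Nodes in one chart that share the last $d-h$ coordinates of $y$ lie in a common $h$-dimensional subspace. At most $C_1L^{d-h}$ such groups occur. With $L=(K/C_1)^{1/(d-h)}$, the marginals $F_{a_j}$ and weights $\pi_j$ form a $(K,h)$-family. For $h=1$, each group is a single node.

For large $L$ we have $\sum_j\pi_j|a_j^\top\theta|\ge\sum_j\pi_j(a_j^\top\theta)^2\ge1/(2d)$. Hence $\partial_t\bar Q\ge c$.

*Step 4: the barycenter is close to $H$.* For all real $s$, put

$$T_\theta(s)=\kappa_d^{-1}\sum_j\pi_j|a_j^\top\theta|\,q(a_j,Z_H(\theta,s)),\qquad\Phi(x)=\mathbb E_\theta\int_0^{\theta^\top x}\{s-T_\theta(s)\}\,ds.$$

By (16), $\nabla\Phi(x)=\mathbb E_af_x(a)-\sum_j\pi_jf_x(a_j)$, where

$$f_x(a)=\kappa_d^{-1}\mathbb E_\theta\big[\theta\,|a^\top\theta|\,q(a,Z_H(\theta,\theta^\top x))\big].$$

Locally substitute $\theta=O_a\theta'$. The nonsmooth factor becomes $|\theta_1'|$, which does not depend on $a$. The chain rule then gives $\|f_x\|_{C^k}\le C_kM^{k+d+1}$ for $x\in B_R$. Choose $M=L^{1-\tau}$. By (17) with $k$ large, $|\nabla\Phi|\le C_AM^{-A}$ on $B_R$ for every fixed $A$.

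Let $\widetilde G$ be a barycenter and $D=P_{\widetilde G}-P_H$. On $|s|<1$ we have $T_\theta=\bar Q(\theta,P_H)$. For $s\ge1$ we have $T_\theta\ge\bar Q(\theta,1)$ and $D\le0$. For $s\le-1$ we have $T_\theta\le\bar Q(\theta,0)$ and $D\ge0$. Thus (6) and integration by parts give

$$0\ge J(\widetilde G)-J(H)\ge\int\Phi\,d(\widetilde G-H)+c\|D\|^2.$$

It follows that $\|D\|^2\le C_AM^{-A}$. Moreover,

$$\mathrm{SW}^2(\widetilde G,H)\le2R\,\mathbb E_\theta\int|D|\,ds\le C\|D\|.$$

Take $A$ large and use (15). We obtain $\mathrm{SW}(\widetilde G,G)\le CM^{-r-(d+1)/2}\le CK^{-(1-\tau)\alpha}$. ∎

### A.4 Proof of Theorem 3

Let $G'$ be the reflection of $G$ through the origin. Then $\bar G=G_0$ and $Q_{G'}(\theta,t)=Q_G(-\theta,t)$.

Suppose that $F$ is the law of $y+\xi a$, where the scalar $\xi$ has quantile function $q$. For almost every $t$,

$$Q_F(\theta,t)-Q_F(-\theta,t)=2\theta^\top y+(\theta^\top a)\{q(t)+q(1-t)\}.$$

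For any $(K,1)$-family, $\bar Q(\theta,t)-\bar Q(-\theta,t)$ is therefore linear in $\theta$.

The distribution $G$ is invariant under rotation by $2\pi/3$ in the first two coordinates, and under sign changes of the others. These maps fix no common nonzero vector, so $\mathbb E_\theta[\theta\,Q_G(\theta,t)]=0$. It follows from (1) that $J(G')=J(G)$.

Let $\delta=\mathrm{SW}(\widetilde G,G)$. By convexity, $J(G_0)\le J(G)\le\min J+2R\delta$.

The polynomial $Y(x)=x_1^3-3x_1x_2^2$ is harmonic. The Funk–Hecke formula gives $D(\theta,s)=Y(\theta)\beta(s)$ with $\beta$ continuous. Evaluating at $\theta=e_1$ shows that $\beta(0)\ne0$, because $\int_{\pi/2}^{3\pi/2}\cos3\phi\,d\phi\ne0$.

Fix $s_0>0$ with $|\beta|\ge c$ on $[-s_0,s_0]$. Define $T_\theta$ from $G_0$, and put $\omega(\theta)=T_\theta(s_0)-T_\theta(-s_0)\in[0,2R]$. By (7), $\mathbb E_\theta[Y^2\omega]\le C\delta$.

If $2R\delta\le c(s_0)$, then (10) gives $\mathbb E_\theta\omega\ge c(s_0)$. Since $Y\ne0$ almost everywhere, there is $y_0>0$ such that $\{|Y|<y_0\}$ has measure at most $c(s_0)/(4R)$. Then $\mathbb E_\theta[Y^2\omega]\ge y_0^2c(s_0)/2$. In either case, $\delta$ is bounded below independently of the family. ∎

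### A.5 Proof of Theorem 4

The objective splits into a term for the means and a term for the centered distributions. We may therefore center all distributions.

For $u\in\mathbb R^d$, let $Q_F(u)\in L^2(0,1)$ be the quantile function of $u^\top X$, where $X\sim F$. It is continuous and positively homogeneous in $u$. Put $\sigma(u)=\|Q_G(u)\|=(u^\top\Sigma u)^{1/2}$, where $\Sigma$ is the covariance of $G$. Clearly (iii) implies (i).

**(ii) implies (iii).** Choose coordinates with $\Sigma=\operatorname{diag}(\lambda_i)$. We have $Q_G(u)=\sigma(u)q$, where $q$ is the quantile function of a symmetric variable $\xi$. For $b_j>0$, take the laws of $d\,b_j\xi e_j$ as marginals, with equal weights. Then $\bar Q=\gamma Q_G$ with $\gamma(u)=\sum_jb_j|u_j|/\sigma(u)>0$.

If $\mathbb E_\theta[\gamma\,\theta\theta^\top]=I/d$, expanding squares gives

$$J(H)=\text{const}+\tfrac12\mathbb E_\theta\big[\gamma(\theta)\|Q_H(\theta)-Q_G(\theta)\|^2\big],$$

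so $G$ is the unique minimizer. It remains to choose the $b_j$.

The off-diagonal entries of $\mathbb E_\theta[\gamma\,\theta\theta^\top]$ vanish by symmetry. Since $\gamma$ is homogeneous of degree zero, Gaussian integration by parts gives

$$d\,\mathbb E_\theta[\gamma\theta_i^2]-\mathbb E_\theta\gamma=\mathbb E_\theta[\theta_i\partial_i\gamma]=\mu_i-\sum_j\mu_jp_{ji},$$

where

$$\mu_j=b_j\,\mathbb E_\theta\frac{|\theta_j|}{\sigma},\qquad p_{ji}=\frac{\mathbb E_\theta[|\theta_j|\lambda_i\theta_i^2/\sigma^3]}{\mathbb E_\theta[|\theta_j|/\sigma]}.$$

The matrix $(p_{ji})$ is stochastic with positive entries. Choose the $b_j$ so that $\mu$ is its stationary distribution. Then $\mathbb E_\theta\gamma=1$ and $\mathbb E_\theta[\gamma\theta_i^2]=1/d$, as required.

**(i) implies (ii).** *Step 1: the maps $T_\theta$ are linear.* By (8) and positivity of the density, $V=0$ almost everywhere on $\mathbb R^d$. The function $T_\theta(s)$ is bounded for bounded $s$, uniformly in $\theta$, because $P_G$ is continuous with values in $(0,1)$.

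Let $\mathcal R\psi(\theta,s)$ be the integral of $\psi$ over $\{\theta^\top x=s\}$. Testing $V=0$ against $\nabla\psi$ gives

$$\mathbb E_\theta\int\mathcal R\psi(\theta,s)\,dT_\theta(s)=\int\psi\,dx,\qquad\psi\in C_c^\infty(\mathbb R^d).\tag{18}$$

Dilating a nonnegative bump shows that $\mathbb E_\theta\int_{-L}^LdT_\theta\le CL$. Hence (18) extends to Schwartz functions.

Let $Y$ be smooth on the sphere, and let $\hat k\in C_c^\infty(\mathbb R\setminus\{0\})$. The formula $\hat\psi(\lambda\theta)=Y(\theta)\hat k(\lambda)+Y(-\theta)\hat k(-\lambda)$ defines a Schwartz function with

$$\int\psi=0,\qquad\mathcal R\psi(\theta,s)=Y(\theta)k(s)+Y(-\theta)k(-s).$$

Since $T_{-\theta}(-s)=-T_\theta(s)$ almost everywhere, (18) gives $\mathbb E_\theta[Y\int k\,dT_\theta]=0$. The measure $\mathbb E_\theta[Y\,dT_\theta]$ thus has Fourier transform supported at zero, so it has a polynomial density. The growth bound forces this density to be constant.

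As $Y$ is arbitrary, $T_\theta$ is affine for almost every $\theta$. By centering and continuity,

$$\bar Q(u)=\gamma(u)Q_G(u)\quad\text{for all }u\ne0,\qquad\gamma(u)=\|\bar Q(u)\|/\sigma(u).\tag{19}$$

*Step 2: the kinks determine a common shape.* Point masses and marginals of weight zero contribute nothing to $\bar Q$, and we discard them. Some marginal remains, since $G$ is not a point mass. Let $\mathcal L$ be the set of linear spans of the remaining supports. For $E\in\mathcal L$, let $Q_E$ be the sum of $\pi_kQ_{F_k}$ over the marginals with span $E$.

For $0<t<1$,

$$I_F(u,t):=\int_t^1Q_F(u)=\max\Big\{\int u^\top x\,\phi\,dF:\ 0\le\phi\le1,\ \int\phi\,dF=1-t\Big\}.$$

Up to scale, this is the support function of a zonoid trimmed region (Koshevoy and Mosler, 1997). It is convex in $u$. It is differentiable wherever $u^\top X$ has no atoms, because the maximizer is then unique. Hence $I_G$ is positive and differentiable for $u\ne0$. For a marginal with span $E$, $I_F$ is differentiable off $E^\perp$. For a line this holds because $I_F$ is linear on either side of $E^\perp$.

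Choose a unit vector $\theta_E\in E^\perp$ that lies outside $E'^\perp$ for every $E'\in\mathcal L$ with $E'\not\subset E$. Such vectors are dense in the unit sphere of $E^\perp$. Integrate (19) over $(t,1)$. This expresses $\gamma$ as a convex function divided by $I_G$, so $\gamma$ has one-sided directional derivatives.

Differentiate the integrated identity at $\theta_E$ in direction $u$. For $E'\subset E$ we have $Q_{E'}(\theta_E+\epsilon u)=\epsilon Q_{E'}(u)$ when $\epsilon>0$. The other marginals contribute terms linear in $u$. Since $t$ is arbitrary,

$$u\mapsto\sum_{E'\subset E}Q_{E'}(u)-\gamma'(\theta_E;u)\,Q_G(\theta_E)\quad\text{is linear.}\tag{20}$$

Write $Q^\pm(u)=\{Q(u)\pm Q(-u)\}/2$. The identity $Q(-u)(t)=-Q(u)(1-t)$ shows that $Q^+(u)$ is antisymmetric about $t=1/2$ and that $Q^-(u)$ is symmetric. Also, $Q_E^+(u)$ is nondecreasing, and it is nonzero for $u\notin E^\perp$.

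Put $q_E=Q_G(\theta_E)/\sigma(\theta_E)$. The even part of (20) shows that $\sum_{E'\subset E}Q_{E'}^+(u)$ is a nonnegative multiple of $q_E$. Thus $q_E$ is antisymmetric and does not depend on the choice of $\theta_E$. If $E'\subset E$, letting $\theta_{E'}$ approach $\theta_E$ gives $q_{E'}=q_E$.

Projecting (20) onto symmetric functions of $t$ shows that $\sum_{E'\subset E}Q_{E'}^-$ is linear. Induction over inclusion now gives

$$Q_E(u)=n_E(u)\,q_E+\ell_E(u).$$

Here $\ell_E$ is linear with symmetric values. The function $n_E$ is positive off $E^\perp$, and it is a seminorm by convexity of the $I_F$.

The antisymmetric part of (19) at $\theta_E$ reads

$$\gamma(\theta_E)\sigma(\theta_E)\,q_E=\sum_{E'\not\subset E}n_{E'}(\theta_E)\,q_{E'}.$$

All coefficients on the right are positive. Rescale each $q_E$ so that its integral against $t-1/2$ is one, and choose $E$ giving an extreme point of their convex hull. The equation forces $q_{E'}=q_E$ for every $E'\not\subset E$. Hence all $q_E$ equal one function $q$, and

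$$\gamma(u)Q_G(u)=n(u)\,q+\ell(u),\qquad n=\sum_En_E,\quad\ell=\sum_E\ell_E.\tag{21}$$

*Step 3: $\ell$ vanishes.* Fix $E$ and put $\theta=\theta_E$. Since $Q_G(\theta)$ is antisymmetric, $\ell(\theta)=0$. Fix $u\notin E^\perp$.

If $n(\theta)=0$, then $\bar Q(\theta+\epsilon u)=\epsilon\bar Q(u)$ for $\epsilon>0$. Thus $\bar Q(u)$ is proportional to $Q_G(\theta+\epsilon u)$. Letting $\epsilon\to0$ shows that it is proportional to $q$, so $\ell(u)=0$.

Suppose that $n(\theta)>0$, and put $y(\epsilon)=\epsilon/n(\theta+\epsilon u)$. For $X\sim G$ and $\psi\in C_c^\infty(\mathbb R)$, (21) gives

$$\mathbb E\,\psi\Big(\frac{(\theta+\epsilon u)^\top X}{\sigma(\theta+\epsilon u)}\Big)=\Theta(y(\epsilon)),\qquad\Theta(y)=\int_0^1\psi\Big(\frac{q+y\,\ell(u)}{\sqrt{1+y^2\|\ell(u)\|^2}}\Big)dt.$$

Finite second moments make the left side $C^2$ in $\epsilon$, and make $\Theta$ a $C^2$ function.

If $\Theta'(0)\ne0$, the inverse function theorem shows that $y$ is $C^2$ near zero. Then $n(\theta+\epsilon u)=\epsilon/y(\epsilon)$ is differentiable at zero. This is impossible, because it is a sum of convex functions, one of which is $|\epsilon|\,n_E(u)$.

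Therefore $\Theta'(0)=\int\psi'(q)\,\ell(u)\,dt=0$ for every $\psi$. The finite signed measure $q\sharp(\ell(u)\,dt)$ has zero derivative, so it vanishes. Since $G$ has a density, $q$ is strictly increasing, and hence $\ell(u)=0$.

Thus $\ell=0$. By (21) and continuity, $Q_G(u)=\sigma(u)q$ for all $u$. All unit projections of $\Sigma^{-1/2}X$ have the same law. Its characteristic function is therefore radial, and $G$ is elliptical. ∎
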